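# Optimal Adaptivity on Well-Structured Domains: One Method for Every Loss Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie et al. (2025a) attach a norm to every well-structured set of preconditioners and bound the convergence of adaptive methods on its ball. This leaves open the best possible rate on that ball, and whether it can be reached without knowing the geometry of the loss. We answer both questions for deterministic convex optimization. On every such ball, and on every linear image of an operator-norm ball, a single first-order method is nearly optimal for losses that are Lipschitz in **any** seminorm and for losses whose Hessians are bounded by **any** matrix. It is told neither the seminorm nor the matrix. If a method tailored to the class reaches accuracy $\epsilon$ in $N$ queries, ours reaches $O(\epsilon)$ in $O(N\log\log N)$ queries. Polynomial rates are matched up to constants, and no constant depends on the dimension. On general convex domains such adaptivity is impossible. As an application, we determine the minimax rates under adaptive smoothness in the geometries of AdaGrad-Norm, diagonal AdaGrad, full-matrix AdaGrad and one-sided Shampoo.

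## 1 Introduction

An adaptive optimizer should perform as if it had been designed for the loss at hand. Xie et al. (2025a) prove one version of this. Fix a well-structured set $\mathcal H$ of preconditioners and a ball in the associated norm $\|\cdot\|_{\mathcal H}$. Then the meta-algorithm AdaReg competes with gradient descent preconditioned by the best matrix in $\mathcal H$.

That benchmark is narrow. The curvature of the loss need not resemble any matrix in $\mathcal H$, and its gradients need not fill an ellipsoid. A method that knew the geometry might use mirror descent, cutting planes, or something else. Comparing AdaReg's upper bounds therefore cannot tell us what each structure makes possible.

We take as the benchmark the best deterministic algorithm that knows the regularity class of the loss. We show that on the balls of Xie et al., this knowledge is worth almost nothing.

| Preconditioners | $\Vert x\Vert_{\mathcal H}$ | AdaReg | With momentum | Optimal (Corollary 4.1) |
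|---|---|---|---|---|
| Scalar | $\Vert x\Vert_2/\sqrt d$ | $\kappa$ | $\tilde O(\kappa^{1/2})$ | $\kappa^{1/2}$ |
| Diagonal | $\Vert x\Vert_\infty$ | $\kappa$ | $\tilde O(\kappa^{1/2})$ | $\kappa^{1/2}$ |
| Full matrix | $\Vert x\Vert_2$ | $\kappa$ | $\tilde O(\kappa^{1/2})$ | $\kappa^{1/3}$ |
| One-sided Shampoo | $\Vert X\Vert_{\rm op}/\sqrt{d_R}$ | $\kappa$ | $\tilde O(\kappa^{1/2})$ | $\min\{\kappa^{1/2},(d_R^2\kappa)^{1/3}\}$ |

*Table 1: Queries needed under adaptive smoothness, with $\kappa=\|\mathcal X\|_{\mathcal H}^2H(L,\mathcal H)/\epsilon\ge1$. The middle columns are from Xie et al. (2025a,b). The last column is tight up to constants as long as it is at most a small multiple of $d$.*

### 1.1 Main contributions

- We give one algorithm that is optimal, up to a $\log\log$ factor in queries and a constant factor in accuracy, for every Lipschitz seminorm and every curvature matrix (Theorem 3.4). It applies to boxes, Euclidean balls, operator-norm balls, their layerwise products, and zonotopes.
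- We express the oracle complexity of all these classes through the classical fat-shattering dimension (Theorems 3.3 and 3.4).
- We show that the structure of the domain is needed. On some polytopes, not knowing the class raises the cost from $O(\log^2n)$ to $n$ (Example 2.2).
- We obtain the rates in Table 1. We also match Nesterov's method with the best full-matrix preconditioner, whether or not it lies in $\mathcal H$ (Corollary 4.1).

These results count oracle calls. The auxiliary problems in the algorithm are solved exactly, and we make no claim about running time.

### 1.2 Notations

The letters $C$ and $c$ denote positive absolute constants, and $\log_+=\max(\log,0)$. We write $\mathbb B_2$ for the Euclidean unit ball, $\mathcal B$ for the operator-norm unit ball, and $\|x\|_H^2=\langle x,Hx\rangle$. For a compact convex set $\mathcal X=-\mathcal X$, let $h_{\mathcal X}(g)=\max_{x\in\mathcal X}\langle g,x\rangle$ and $\|\mathcal X\|=\max_{x\in\mathcal X}\|x\|$.

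A *regularity class* $\mathcal F$ is one of the following sets of convex losses $L:\mathbb R^d\to\mathbb R$.

- $\mathrm{Lip}(\mathcal G)$, for a compact convex $\mathcal G=-\mathcal G$: all subgradients lie in $\mathcal G$.
- $\mathrm{Sm}(H^*)$, for $H^*\succeq0$: the loss is differentiable, has a global minimizer in $\mathcal X$, and satisfies $L(y)\le L(x)+\langle\nabla L(x),y-x\rangle+\frac12\|y-x\|_{H^*}^2$ for all $x,y$.

A query at $x\in\mathcal X$ returns $L(x)$ and an arbitrary subgradient. The error of an algorithm is the suboptimality over $\mathcal X$ of its best query. Let $\mathrm{err}_k(\mathcal F)$ be the minimax error after $k$ queries, over deterministic algorithms that know $\mathcal F$. Let $N_{\mathcal F}(\epsilon)$ be the least number of queries with which such an algorithm guarantees error at most $\epsilon$.

## 2 Background: Unified Rates without Unified Optimality

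A set $\mathcal H$ is *well-structured* if it consists of the positive semidefinite (PSD) matrices in a matrix subalgebra containing $I$. Its norm is $\|x\|_{\mathcal H}=\sup\{\|x\|_H:H\in\mathcal H,\operatorname{Tr}H\le1\}$. The adaptive smoothness $H(L,\mathcal H)$ is the least trace of a matrix in $\mathcal H$ that dominates every Hessian of $L$.

**Theorem 2.1 (Xie et al., 2025a; noiseless case).** *Let $\mathcal H$ be well-structured, and let the convex loss $L$ have a global minimizer in $\mathcal X$. As its damping tends to zero, the averaged iterate of AdaReg has error at most $16\|\mathcal X\|_{\mathcal H}^2H(L,\mathcal H)/T$.*

**Question 1.** Given only the domain, can one algorithm compete with the best algorithm for every regularity class?

For general domains it cannot.

**Example 2.2.** For every $n\ge2$ there are a symmetric polytope and a family of Lipschitz classes with two properties. Each class has complexity $O(\epsilon^{-2}\log^2n)$ for $\epsilon\le1$. Yet every deterministic algorithm has error above $1/2$ after $n$ queries on a loss from one of the classes. See Appendix A.

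**Question 2.** Is the answer positive on the balls of well-structured preconditioner sets?

The next section shows that it is.

## 3 Unified Optimality on Spectral Domains

### 3.1 Spectral domains

**Definition 3.1.** A *spectral domain* is a linear image of the operator-norm unit ball of a space of real matrices.

Compressing to diagonal blocks shows that products of spectral domains are spectral. Hence so are their Minkowski sums and all zonotopes.

**Proposition 3.2.** *If $\mathcal H$ is well-structured, every centered ball of $\|\cdot\|_{\mathcal H}$ is a spectral domain.*

The proof is in Appendix A.

### 3.2 Main results

The $k$-th *shattering number* $s_k(\mathcal G)$ is the largest $s\ge0$ for which some $g_1,\dots,g_k\in\mathcal G$ satisfy

$$\{(\langle g_i,x\rangle)_{i\le k}:x\in\mathcal X\}\supseteq[-s,s]^k .$$

This is the inverse function of the fat-shattering dimension. It is nonincreasing in $k$ and vanishes for $k>d$. Define

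$$r_k(\mathrm{Lip}(\mathcal G))=s_k(\mathcal G),\qquad r_k(\mathrm{Sm}(H^*))=\frac{s_k\big((H^*)^{1/2}\mathbb B_2\big)^2}{k}.$$

**Theorem 3.3 (Upper bound).** *Let $\mathcal X$ be a spectral domain. Algorithm 1 receives only $\mathcal X$ and $\epsilon$. For every regularity class $\mathcal F$ and every $L\in\mathcal F$, it reaches error at most $\epsilon$ within*

$$C\Big(1+\sum_{k\ge1}\log_+\frac{C\,r_k(\mathcal F)}{\epsilon}\Big)\quad\text{queries.}\tag{1}$$

**Theorem 3.4 (Simultaneous optimality).** *For every regularity class $\mathcal F$:*

*(a) $r_k(\mathcal F)\le C\,\mathrm{err}_k(\mathcal F)$ for all $k$. In particular, if $\mathrm{err}_k(\mathcal F)\le ak^{-\alpha}$ for all $k$, then (1) is at most $C+C\alpha(Ca/\epsilon)^{1/\alpha}$.*

*(b) Without any assumption on the rate, (1) is at most $CN\log\log(N+15)$, where $N=N_{\mathcal F}(\epsilon/C)$.*

The proofs are in Appendices C and D.

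### 3.3 The algorithm

We describe the ingredients on $\mathcal B$. On another spectral domain, pull all functions and linear functionals back to $\mathcal B$.

**A monotone two-sided preconditioner.** For PSD matrices $A,B$, let $H=A\oplus B$ be the operator $X\mapsto AX+XB$. We keep track of the pair and put $|H|=\operatorname{Tr}A+\operatorname{Tr}B$, so that $\|X\|_H^2\le|H|\,\|X\|_{\rm op}^2$. Write $Z\otimes Z$ for the operator $X\mapsto\langle Z,X\rangle Z$, and let

$$\mathcal S=\Big\{\sum_jZ_j\otimes Z_j:\ \sum_jZ_jZ_j^\top\preceq I,\ \sum_jZ_j^\top Z_j\preceq I\Big\}.$$

Equivalently, $\mathcal S$ consists of the PSD operators $S$ with $\langle S,H\rangle\le|H|$ for all such $H$.

AdaReg balances the trace against $\langle M,H^{-1}\rangle$. We balance it against $\mathrm{ld}(H,M)=\log\det(I+H^{-1}M)$, which charges only logarithmically for large gradient directions. Approximate optimality conditions for this problem can be maintained monotonically.

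**Proposition 3.5.** *There is an online rule that maps operators $0=M_0\preceq M_1\preceq\cdots$ to $H_m=A_m\oplus B_m$, with $A_m,B_m$ positive definite and nondecreasing, such that*

$$\tfrac12\big(H_m^{-1}-(H_m+M_m)^{-1}\big)\in\mathcal S,\qquad |H_m|\le1+288\,\mathrm{ld}(H_m,M_m).$$

**A localization program.** Suppose cuts with vectors $e_1,\dots,e_m$ have been made at points $\bar v_1,\dots,\bar v_m\in\mathcal B$. Let $\mathsf G_mv=(\langle e_i,v\rangle)_{i\le m}$, and apply Proposition 3.5 to $M_m=\mathsf G_m^\top\mathsf G_m$. Let $K_m=I+\mathsf G_mH_m^{-1}\mathsf G_m^\top$, and let $K_m'$ be its leading block of size $m-1$. Block inversion defines a vector $l_m$, and we accumulate these vectors:

$$K_m^{-1}=\operatorname{diag}\big((K_m')^{-1},0\big)+l_ml_m^\top,\qquad \Omega_m=\operatorname{diag}(\Omega_{m-1},0)+l_ml_m^\top .$$

For $v\in\mathcal B$ and a positive definite $m\times m$ matrix $\Sigma$, put

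$$\Phi_m(v,\Sigma)=\tfrac12\|v\|_{H_0}^2+\tfrac12\sum_{i\le m}\|v-\bar v_i\|_{H_i-H_{i-1}}^2+\tfrac12\big(\langle\Omega_m,\Sigma\rangle-\log\det(\Omega_m\Sigma)-m\big)\ \ge0 .$$

Given a convex function of $v$, called the *bias*, the program is

$$\min_{v,\Sigma}\ \Phi_m(v,\Sigma)+\mathrm{bias}(v)\quad\text{subject to}\quad\langle e_i,v-\bar v_i\rangle+\sqrt{\Sigma_{ii}}\le0\quad(i\le m).\tag{P}$$

It is convex in $(v,R)$ after the substitution $\Sigma=UR^2U$ with $R\succ0$, for any fixed $U\succ0$. Define the *capacity* of the cuts as

$$\mathrm{Cap}(e_{1:m})=\max_{S\in\mathcal S}\log\det(I+\mathsf G_mS\mathsf G_m^\top).$$

**Proposition 3.6.** *(a) If the bias is affine, a cut made at the current minimizer raises the value of (P) by at least $1/10$.*

*(b) Suppose $v^*\in\mathcal B$ satisfies $\langle e_i,\bar v_i-v^*\rangle\ge1$ for all $i$. Then $(v^*,I)$ is feasible, and for an absolute constant $C_1\ge1$,*

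$$\Phi_m(v^*,I)\le m/20+C_1\big(1+\mathrm{Cap}(e_{1:m})\big).$$

**Lemma 3.7.** *There is an absolute constant $C_2$ such that for all $e_1,\dots,e_m\in\mathcal G$ and $\delta\in(0,1]$,*

$$\mathrm{Cap}(e_{1:m})\le\delta^2m+4\sum_k\log_+\big(C_2s_k(\mathcal G)/\delta\big).$$

Together these bound the number of cuts that can miss one point by a unit margin. The algorithm combines such cuts with averaging steps and learns the optimal value as an extra coordinate. The absolute constants $w$ and $C_3$ are fixed in Appendix C.3.

> **Algorithm 1.** Replace $L$ by $(L-L(0))/\epsilon$. Let $g_0$ be the subgradient returned at $0$, and let $\Delta_0=h_{\mathcal X}(g_0)$. Stop if $\Delta_0\le1$.
>
> For $n=1,2,4,\dots$, start with $y=0$ and no cuts, on the spectral domain $\mathcal X\times[-\Delta_0,\Delta_0]$. Let $\psi(\Delta)=w\big(n/\Delta+\log(\Delta_0/\Delta)\big)$ for $\Delta>0$, and $\psi=\infty$ otherwise. For $t=1,\dots,C_3n$:
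>
> 1. Solve (P) with bias $(z,\zeta)\mapsto\psi(L(y)-\zeta)$ to get $v_t=(z_t,\zeta_t)$. Stop if its value is infinite.
> 2. Put $\Delta_t=L(y)-\zeta_t$ and $\tau_t=\Delta_t/(\Delta_t+n)$. Query $x_t=y+\tau_t(z_t-y)$ to get $g_t$.
> 3. Put $p_t=\dfrac{L(y)-L(x_t)}{\tau_t\Delta_t}$ and $q_t=\dfrac{L(x_t)+\langle g_t,z_t-x_t\rangle-\zeta_t}{\Delta_t}$.
> 4. If $p_t\ge q_t$, set $y\leftarrow x_t$ (a *move*). Otherwise make a cut at $v_t$ with vector $(g_t,-1)/(q_t\Delta_t+\frac12)$.

## 4 Improved Rates under Adaptive Smoothness

### 4.1 Results for well-structured preconditioner sets

**Corollary 4.1.** *On a spectral domain, for every $H^*\succeq0$ and $L\in\mathrm{Sm}(H^*)$, Algorithm 1 needs at most*

$$C+C\min\Big\{\big(\|\mathcal X\|_{H^*}^2/\epsilon\big)^{1/2},\ \big(\|\mathcal X\|_2^2\operatorname{Tr}H^*/\epsilon\big)^{1/3}\Big\}$$

*queries. This gives the last column of Table 1.*

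*Conversely, let $\mathcal H=\{A\otimes I_{d_R}:A\succeq0\}$ in dimension $d=d_Ld_R$, and let $\mathcal X$ be its ball of radius $D$. For $T\le cd$ and $\Lambda>0$, some $H^*\in\mathcal H$ of trace $\Lambda$ satisfies*

$$\mathrm{err}_T(\mathrm{Sm}(H^*))\ge c\Lambda D^2\min\{T^{-2},\,d_R^2T^{-3}\}.$$

*For diagonal $\mathcal H$ the lower bound is $c\Lambda D^2/T^2$.*

The scalar and full-matrix cases are $d_L=1$ and $d_R=1$. The proof is in Appendix D.3.

### 4.2 Comparison with previous results

For $H^*\in\mathcal H$ we have $\|\mathcal X\|_{H^*}^2\le\|\mathcal X\|_{\mathcal H}^2\operatorname{Tr}H^*$. So the first bound is never worse, up to a constant, than the noiseless accelerated bound of Xie et al. (2025b). It can be much better, because $H^*$ need not be replaced by a matrix in $\mathcal H$. On $\mathcal B$, the curvature $X\mapsto Xuu^\top$ with a unit vector $u$ has $\|\mathcal X\|_{H^*}^2=1$, whereas the constant for one-sided Shampoo is $d_L$.

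The second bound changes the ranking of structures. On a Euclidean ball, Theorem 2.1 gives a rate proportional to $\lambda_{\max}(H^*)/T$ for AdaGrad-Norm and to $\operatorname{Tr}(H^*)/T$ for full-matrix AdaGrad. The latter never wins. The optimal rates are $\lambda_{\max}(H^*)/T^2$ and $\operatorname{Tr}(H^*)/T^3$, and the latter wins once $T$ is large compared with the effective rank. Algorithm 1 attains both.

## 5 Related Work

**Adaptive methods.** AdaReg is due to Gupta, Koren and Singer (2017). Kovalev (2025) and Xie et al. (2025b) accelerate it, and Jiang et al. (2026) remove the projections from one-sided Shampoo. These results compete within a prescribed family of preconditioners. Foster, Rakhlin and Sridharan (2017) bound regret by the empirical Rademacher complexity, an online counterpart of our goal. Liu et al. (2023) adapt to the Hessian spectrum for quadratics and for losses with Lipschitz Hessian, and obtain the exponent $1/3$ for quadratics of bounded trace.

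**Oracle complexity.** Srebro and Sridharan (2012) bound oracle complexity from below by the fat-shattering dimension. Bullins et al. (2026), Martínez-Rubio et al. (2026) and Loginov et al. (2026) obtain nearly optimal rates for prescribed pairs of domain and regularity norm that do not match. In our setting the regularity is arbitrary and unknown. Our theorem does not cover all of their domains, such as the $\ell_1$ ball.

**Borrowed techniques.** Kronecker sums appear in CASPR (Duvvuri et al., 2024). Growing both factors at equal cost imitates the vertex-cover rule of Bar-Yehuda and Even (1981). Lemma B.1 adapts a resolvent argument from quantum information (Carlen and Vershynina, 2020). The loop in Appendix B.3 is modeled on the iteration for Lewis weights (Cohen and Peng, 2015). Program (P) combines inscribed ellipsoids (Tarasov, Khachiyan and Erlikh, 1988), confidence-weighted learning (Dredze, Crammer and Pereira, 2008) and proximal regularization (McMahan and Streeter, 2010). The two step types follow bundle and level methods (see Lan, 2015). The lower bound adapts Nemirovski and Yudin (1983) and Guzmán and Nemirovski (2015).

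## 6 Conclusion and Future Works

On the ball of any well-structured preconditioner set, one method is nearly optimal for every Lipschitz seminorm and every curvature matrix. Three questions remain: whether the $\log\log$ factor is needed, whether randomized competitors can be matched, and whether the guarantee can be attained at a per-step cost close to that of Shampoo.

## A Proofs for Spectral Domains

**Proof of Proposition 3.2.** Let $\mathcal K$ be the algebra generated by $\mathcal H$, with the Frobenius inner product. It is closed under transposition, and its PSD part is $\mathcal H$. Hence $\|x\|_{\mathcal H}$ is the operator norm of the map $\iota(x):\mathcal K\to\mathbb R^d$, $K\mapsto Kx$.

The group $\mathcal O$ of orthogonal matrices in $\mathcal K$ spans $\mathcal K$. Indeed, symmetric elements are combinations of $I$ and reflections, and a skew element $K$ is the derivative of $e^{tK}$ at $0$.

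For a linear map $Y:\mathcal K\to\mathbb R^d$, let $\Pi Y=\mathbb E\,U^\top Y(U)$, with $U$ Haar distributed on $\mathcal O$. By invariance, $\mathbb E\,U^\top Y(UK)=K\,\Pi Y$ for $K\in\mathcal O$, and hence for all $K\in\mathcal K$. Thus $\|\Pi Y\|_{\mathcal H}\le\|Y\|_{\rm op}$. Since $\Pi\iota(x)=x$, the map $\Pi$ sends $\mathcal B$ onto the unit ball of $\|\cdot\|_{\mathcal H}$. ∎

**Proof for Example 2.2.** Take a tree of depth $n$ with branching factor $b=8n$, and one coordinate for each non-root node. Let $\mathcal X$ be the symmetric convex hull of the indicators $x^\omega$ of root-to-leaf paths. Let $\mathcal G_\omega$ be the $\ell_1$ unit ball on the coordinates of the path $\omega$.

A loss in $\mathrm{Lip}(\mathcal G_\omega)$ depends only on those coordinates. On them, each $x^{\omega'}$ is the indicator of a prefix. Put $\ell=1+\log_2n$. A prefix is a disjoint union of at most $\ell$ dyadic intervals, and each position lies in at most $\ell$ dyadic intervals. In terms of interval coefficients, the problem is therefore $\sqrt\ell$-Lipschitz on a convex set of Euclidean radius at most $\sqrt\ell$. The subgradient method needs $O(\ell^2/\epsilon^2)$ queries.

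Now fix an algorithm, and write its $t$-th query as $\sum_\omega\alpha_\omega x^\omega$ with $\sum|\alpha_\omega|\le1$. Starting from the root, let $u_t$ be a child of $u_{t-1}$ whose paths carry total weight $\sum|\alpha_\omega|\le1/b$. Put $L(x)=\max_{t\le n}(-x_{u_t}-3t/b)$. At query $t$, all later pieces are strictly below piece $t$, so the answer depends only on $u_1,\dots,u_t$. Each query has value at least $-(3n+1)/b\ge-1/2$, while the chosen path has value below $-1$. ∎

## B Proof for the Two-Sided Preconditioner

### B.1 A matrix inequality

**Lemma B.1.** *Let $A_0\succ0$, $D_j\succeq0$, $A_j\succeq A_{j-1}+D_j$ and $A^*\succeq0$. Put $E_j=(A_j+A^*)^{-1/2}A_j^{1/2}$. Then*

$$\sum_j\|(I-E_j^\top)D_j^{1/2}\|_F^2\le\operatorname{Tr}A^* .$$

*Proof.* For $s>0$, define

$$\Psi_s(A)=\min_Y\Big\{\operatorname{Tr}\big[(I-Y)A(I-Y)^\top\big]+s\operatorname{Tr}\big[Y^\top(A+A^*)Y\big]-\tfrac s{1+s}\operatorname{Tr}A\Big\}.$$

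With $X=\frac1{1+s}I-Y$, the objective equals $\operatorname{Tr}[A(X^\top X+sXX^\top)]+s\operatorname{Tr}[Y^\top A^*Y]$. It is nonnegative, and taking $X=0$ gives $\Psi_s\le s(1+s)^{-2}\operatorname{Tr}A^*$.

Let $X_{s,j},Y_{s,j}$ be optimal at $A_j$. Using them as candidates at $A_{j-1}$ gives

$$\Psi_s(A_j)-\Psi_s(A_{j-1})\ge s\|X_{s,j}^\top D_j^{1/2}\|_F^2 .$$

Summing over $j$,

$$\Big(\sum_j\|X_{s,j}^\top D_j^{1/2}\|_F^2\Big)^{1/2}\le\frac{\sqrt{\operatorname{Tr}A^*}}{1+s}.\tag{2}$$

The minimizer solves $s(A_j+A^*)Y+YA_j=A_j$. Let $u,u'$ be eigenvectors of $A_j+A^*$ and $A_j$, with eigenvalues $b$ and $a$. Then $u^\top Y_{s,j}u'=\frac a{sb+a}u^\top u'$. Since $\frac1\pi\int_0^\infty\frac a{sb+a}\frac{ds}{\sqrt s}=\sqrt{a/b}$, we obtain

$$I-E_j=\frac1\pi\int_0^\infty X_{s,j}\,\frac{ds}{\sqrt s}.$$

Minkowski's inequality and (2) finish the proof. ∎

### B.2 The trace potential

**Lemma B.2.** *Fix $A_0,B_0\succ0$ with $|H_0|=1/2$. There is an online rule that maps $0=N_0\preceq N_1\preceq\cdots$ to $H_j=A_j\oplus B_j$, with nondecreasing factors, such that*

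$$H_j^{-1}N_jH_j^{-1}\in\mathcal S,\qquad|H_j|\le1+288\langle N_j,H_j^{-1}\rangle .$$

*Proof.* **The rule.** Write $N_j-N_{j-1}=\sum_kG_k\otimes G_k$. First find $A_j',B_j'$ such that, with $Z_k=(A_j'\oplus B_j')^{-1}G_k$, $P_k=(A_j')^{1/2}Z_k$ and $Q_k=Z_k(B_j')^{1/2}$,

$$A_j'=A_{j-1}+\sum_k(P_kP_k^\top+Q_kQ_k^\top),\qquad B_j'=B_{j-1}+\sum_k(P_k^\top P_k+Q_k^\top Q_k).$$

For any trial pair dominating $(A_{j-1},B_{j-1})$, both increments are PSD with trace

$$\gamma_j=\sum_k(\|P_k\|_F^2+\|Q_k\|_F^2)=\sum_k\langle G_k,Z_k\rangle\le\langle N_j-N_{j-1},H_{j-1}^{-1}\rangle .$$

So Brouwer's theorem provides a solution. Then let $H_j$ minimize $\langle N_j,H^{-1}\rangle+|H|$ over $A\succeq A_j'$ and $B\succeq B_j'$.

First-order optimality in PSD directions gives $H_j^{-1}N_jH_j^{-1}\in\mathcal S$. Comparing with $A_j'\oplus B_j'$ shows that the minimized objective grows by at most $3\gamma_j$ at step $j$. Fix a time $J$ and put $\gamma=\sum_{j\le J}\gamma_j$. Then

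$$|H_J|\le\tfrac12+3\gamma.\tag{3}$$

**Bounding $\gamma$.** Take $A^*=A_J/24$ and $B^*=B_J/24$. At step $j$, abbreviate $A=A_j'$ and $B=B_j'$, and put

$$E=(A+A^*)^{-1/2}A^{1/2},\qquad F=(B+B^*)^{-1/2}B^{1/2}.$$

Then $\|E\|_{\rm op}\le1$, $E^\top A^*E\preceq A$ and $A^{1/2}E=E^\top A^{1/2}$. The same holds for $F$ with $B,B^*$. For each $(G,Z,P,Q)$ of this step, the matrix $W=EZF^\top$ therefore satisfies

$$\|W\|_{A^*\oplus B^*}^2\le\|P\|_F^2+\|Q\|_F^2,\qquad\langle G,W\rangle=\langle P,E^\top PF^\top\rangle+\langle Q,EQF\rangle .$$

We have $P-E^\top PF^\top=(I-E^\top)PF^\top+P(I-F^\top)$ and $Q-EQF=(I-E)Q+EQ(I-F)$. Taking inner products with $P$ and $Q$ gives

$$\|P\|_F^2+\|Q\|_F^2-\langle G,W\rangle\le\sum_{V\in\{P,Q\}}\|V\|_F\big(\|(I-E^\top)V\|_F+\|(I-F^\top)V^\top\|_F\big).$$

Sum over all $k$ and $j\le J$. By Cauchy–Schwarz and Lemma B.1, applied to the sequences $(A_j')$ and $(B_j')$,

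$$\gamma-\sum\langle G,W\rangle\le\sqrt\gamma\big(\sqrt{\operatorname{Tr}A^*}+\sqrt{\operatorname{Tr}B^*}\big)\le\sqrt{\gamma|H_J|/12}.$$

Cauchy–Schwarz also gives $\sum\langle G,W\rangle\le\sqrt{24\gamma\langle N_J,H_J^{-1}\rangle}$. Hence $\gamma\le48\langle N_J,H_J^{-1}\rangle+|H_J|/6$. Substituting in (3) proves the lemma. ∎

### B.3 Proof of Proposition 3.5

The parallel sum $H:M=H-H(H+M)^{-1}H$ has quadratic form $X\mapsto\min_Y(\|X-Y\|_H^2+\|Y\|_M^2)$. So it is nondecreasing in both arguments, is at most $H$ and at most $M$, and has the same kernel as $M$.

On receiving $M_m$, repeat the following step until $H:M_m\preceq2N$ holds after it: set $N\leftarrow H:M_m$, and pass $N$ to Lemma B.2 to update $H$. The operators passed are nondecreasing. Each additional pass at least doubles the determinant of $N$ on the range of $M_m$. Since $N\preceq M_m$, the loop ends. Let $H_m$ be the final $H$. Then

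$$H^{-1}-(H+M_m)^{-1}=H^{-1}(H:M_m)H^{-1}\preceq2H^{-1}NH^{-1},$$

which gives the first claim. If $\lambda_i$ are the eigenvalues of $H^{-1}M_m$, then $\langle N,H^{-1}\rangle\le\sum_i\frac{\lambda_i}{1+\lambda_i}\le\mathrm{ld}(H,M_m)$. This gives the second. ∎

## C Proof for the Upper Bound

### C.1 Proof of Proposition 3.6

Since $K_m'\preceq K_{m-1}$, induction gives $\Omega_m\preceq K_m^{-1}$. Hence

$$\Omega_m\preceq I,\qquad\mathsf G_m^\top\Omega_m\mathsf G_m\preceq H_m:M_m\preceq H_m.\tag{4}$$

The last diagonal entry of $\Omega_m$ is $\det K_m'/\det K_m$, and its Schur complement is $\Omega_{m-1}$. So $\Omega_m\succ0$ and

$$-\log\det\Omega_m=\sum_{i\le m}\big[\mathrm{ld}(H_i,M_i)-\mathrm{ld}(H_i,M_{i-1})\big]\le\mathrm{ld}(H_m,M_m)+2|H_m|.\tag{5}$$

To see the inequality, note that $\mathrm{ld}(\cdot,M)$ is convex. Its second derivative in direction $D$ is $\operatorname{Tr}(H^{-1}D)^2-\operatorname{Tr}((H+M)^{-1}D)^2\ge0$. Its gradient is $(H+M)^{-1}-H^{-1}$. Proposition 3.5 therefore gives $\mathrm{ld}(H_i,M_{i-1})\ge\mathrm{ld}(H_{i-1},M_{i-1})-2(|H_i|-|H_{i-1}|)$.

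**Part (b).** Feasibility is immediate. By (4), (5) and $\|v^*-\bar v_i\|_{\rm op}\le2$,

$$\Phi_m(v^*,I)\le3|H_m|+\tfrac12\mathrm{ld}(H_m,M_m)\le3+865\sum_{i\le m}\log(1+\lambda_i),$$

where $\lambda_i$ are the eigenvalues of $\mathsf G_mH_m^{-1}\mathsf G_m^\top$. For the element $S\in\mathcal S$ given by Proposition 3.5, the matrix $\mathsf G_mS\mathsf G_m^\top$ has eigenvalues $\lambda_i^2/(2+2\lambda_i)$. For $\theta\in(0,1]$,

$$\log(1+\lambda)\le\theta+\frac4\theta\log\Big(1+\frac{\lambda^2}{2+2\lambda}\Big).$$

This is clear for $\lambda\le\theta$. For $\lambda>\theta$ it follows from $\lambda^2/(2+2\lambda)\ge\theta\lambda/4$ and concavity. Take $\theta=1/17300$.

**Part (a).** First drop the $m$-th constraint from the program with $m$ cuts. The last term of $\Phi_m$ is the relative entropy of $\mathcal N(0,\Sigma)$ with respect to $\mathcal N(0,\Omega_m^{-1})$. The marginal of the latter on the first $m-1$ coordinates is $\mathcal N(0,\Omega_{m-1}^{-1})$. By the chain rule, minimizing over the last row and column of $\Sigma$ recovers the previous entropy term. The new proximal term is nonnegative and vanishes at $\bar v_m$. So the relaxed program has the previous optimal value, attained at some $(\bar v_m,U^2)$ with $U\succ0$.

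Write $v=\bar v_m+\xi$ and $\Sigma=UR^2U$, and put $h=U^{-1}\mathsf G_m\xi$ and $Q=U\Omega_mU$. Let $a_i$ be the normalized $i$-th column of $U$, and let $u_i=\langle a_i,h\rangle$. An old constraint that is active at the relaxed optimum reads $\|Ra_i\|_2\le1-u_i$. The new constraint reads $\|Ra_m\|_2\le-u_m$.

The point $\xi=0$, $R=I/2$ satisfies Slater's condition for the relaxed program. So there are multipliers $\mu_i\ge0$ on the active constraints, and stationarity in $R$ gives

$$Q+\sum_i\mu_ia_ia_i^\top=I.\tag{6}$$

The objective has Hessian $H_m$ in $v$, and $\|\xi\|_{H_m}\ge\|h\|_Q$ by (4). By optimality in $v$, the increase $\Gamma$ of the objective at any feasible point satisfies

$$\Gamma\ge\tfrac12\|h\|_Q^2-\sum_i\mu_iu_i+\tfrac12\operatorname{Tr}Q(R^2-I)-\log\det R .$$

We bound this in two ways. Let $r=\lambda_{\min}(R)$. From $-u_i\ge a_i^\top(R-I)a_i$, $\frac12(R^2-I)\succeq R-I$ and (6),

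$$\Gamma\ge\operatorname{Tr}(R-I)-\log\det R\ge r-1-\log r .$$

Next, (6) and Jensen's inequality give $\log\det R\le\frac12\operatorname{Tr}Q(R^2-I)+\sum_i\mu_i\log(1-u_i)$. Since $-u-\log(1-u)\ge u^2/(2+2|u|)$ for $u<1$,

$$\Gamma\ge\frac{\|h\|_Q^2+\sum_i\mu_iu_i^2}{2+2\|h\|_2}=\frac{\|h\|_2^2}{2+2\|h\|_2}.$$

The new constraint forces $\|h\|_2\ge r$. The first bound exceeds $1/10$ if $r\le0.6$, and the second does otherwise. ∎

### C.2 Proof of Lemma 3.7

We use two published results.

- **(F1)** (Pisier, 1978; Haagerup, 1985.) If a linear map satisfies $\mathsf G\mathcal B\subseteq\mathbb B_2$, then $\operatorname{Tr}(\mathsf GS\mathsf G^\top)\le4$ for all $S\in\mathcal S$. This is the noncommutative little Grothendieck inequality, with a factor 2 added for real scalars.
- **(F2)** (Bourgain and Milman, 1987.) The unit ball of a $k$-dimensional normed space with bounded cotype 2 constant contains an ellipsoid with at least a fraction $c^k$ of its volume. Every symmetric convex body $K\subset\mathbb R^k$ satisfies $\operatorname{vol}K\cdot\operatorname{vol}K^\circ\ge c^k(\operatorname{vol}\mathbb B_2^k)^2$.

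**Step 1: determinants are bounded by volumes.** We claim that for every linear map $\mathsf G$ into $\mathbb R^k$ and every $S\in\mathcal S$,

$$\det(\mathsf GS\mathsf G^\top)^{1/2}\le C^k\operatorname{vol}(\mathsf G\mathcal B).$$

We may assume $\mathsf G$ is onto. The polar of $\mathsf G\mathcal B$ is the unit ball of a subspace of the nuclear norm, whose cotype 2 constant is absolute (Tomczak-Jaegermann, 1974). By (F2), $\mathsf G\mathcal B$ lies in an ellipsoid of at most $C^k$ times its volume. Both sides of the claim scale equally under linear maps of $\mathbb R^k$, so take this ellipsoid to be $\mathbb B_2^k$. By (F1), the left side is at most $(4/k)^{k/2}\le\operatorname{vol}\mathbb B_2^k$. This proves the claim.

Let $K=\mathsf G_m\mathcal B$, and let $P_J$ be the projection onto coordinates $J\subseteq[m]$. Put $\nu(\rho)=\max_J\log\operatorname{vol}(P_JK/\rho)$, where the empty projection has volume 1. Expanding in principal minors gives

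$$\det(I+\mathsf G_mS\mathsf G_m^\top)\le(1+\delta^2)^me^{2\nu(\delta/C)}.\tag{7}$$

**Step 2: counting cells.** This is the argument of Mendelson and Vershynin (2003) and Vershynin (2005). Let $Z$ be a finite nonempty set of integer points. Say that $Z$ shatters a pair $(J,h)$, with $h\in(\mathbb Z+\frac12)^J$, if $P_JZ$ meets every open orthant centered at $h$. In that case the convex hull of $P_JZ$ contains the cell $h+[-\frac12,\frac12]^J$.

The set $Z$ shatters at least $|Z|$ pairs. A singleton shatters the empty pair. Otherwise, split $Z$ into two nonempty parts at a half-integer threshold in some coordinate, and use induction. A pair shattered by both parts cannot involve that coordinate. Adjoining the coordinate and threshold gives a pair shattered by $Z$ and by neither part.

Some translate of a convex body $K'$ contains at least $\operatorname{vol}K'$ integer points. Hence $\operatorname{vol}K'$ is at most the total volume of those coordinate projections of $K'$ that contain a translate of the unit cube.

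**Step 3: integrating over scales.** Let $J$ attain $\nu(\rho)$, and apply Step 2 to $K'=4P_JK/\rho$. A symmetric convex set that contains a translate of a cube contains the centered cube. So only projections of dimension at most $\ell(\rho)=\#\{k:s_k(\mathcal G)\ge\rho/8\}$ contribute, and

$$4^{|J|}e^{\nu(\rho)}\le2^{|J|}4^{\ell(\rho)}e^{\nu(\rho)} .$$

Thus $|J|\le2\ell(\rho)$. As a function of $\log\rho$, $\nu$ is piecewise linear with slope $-|J|$, and it vanishes for large $\rho$. Integration gives $\nu(\rho)\le2\sum_k\log_+(8s_k(\mathcal G)/\rho)$. Insert this in (7). ∎

### C.3 Proof of Theorem 3.3

Set $\delta=1/(880C_1)$ and $w=\delta^{-2}$. After normalization, $\epsilon=1$ and $L^*=\min_{\mathcal X}L\in[-\Delta_0,0]$. Let $x^*$ attain $L^*$. Fix a run with parameter $n$, and suppose that $L(y)>L^*+1$ after $T$ steps, of which $m$ are cuts. We bound $T$.

**Feasibility.** Let $D_t=L(y)-L(x_t)-\langle g_t,y-x_t\rangle\ge0$, with $y$ taken before step $t$. The definition of $x_t$ gives

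$$p_t+q_t-1=nD_t/\Delta_t^2.\tag{8}$$

So $p_t\ge1/2$ at a move and $q_t\ge1/2$ at a cut. In particular, $L(y)$ never increases. By convexity, $v^*=(x^*,L^*+\frac12)$ satisfies

$$\langle(g_t,-1),v_t-v^*\rangle\ge q_t\Delta_t+\tfrac12 .$$

Thus Proposition 3.6(b) applies, and the values $V_1,\dots,V_{T+1}$ of the programs are finite. They are attained because sublevel sets are compact. They are nonnegative because $\Delta_t\le\Delta_0$.

**Progress.** Put $\rho_t=\Delta_{t+1}/\Delta_t$ and

$$\beta_t=\psi(\Delta_{t+1})-\psi(\Delta_t)-\psi'(\Delta_t)(\Delta_{t+1}-\Delta_t)\ge w(\rho_t-1-\log\rho_t)\ge0 .$$

By convexity, the solution at step $t$ stays optimal when the bias is replaced by its tangent at $v_t$. The new bias at $v_{t+1}$ exceeds this tangent by $\beta_t$ after a cut. After a move it exceeds it by $\beta_t+wp_t$, because $-\psi'(\Delta_t)=w/(\tau_t\Delta_t)$. With Proposition 3.6(a), the value $V=V_{T+1}$ satisfies

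$$V\ge\frac m{10}+w\sum_{\rm moves}p_t+\sum_t\beta_t\ge\frac T{10}.\tag{9}$$

Proposition 3.6(b) and $m/20\le V/2$ give $V\le2C_1(1+\mathrm{Cap}(e_{1:m}))+2\psi(1/2)$.

Split each cut vector as $e_i=e_i'+\alpha_i(g_0,-1)$, where $e_i'=(g_t-g_0,0)/(q_t\Delta_t+\frac12)$ and $0<\alpha_i\le2$. The function $\log\det(I+\cdot)$ is monotone and subadditive on PSD matrices. Applying (F1) to the functional $(g_0,-1)$ gives $\mathrm{Cap}(e_{1:m})\le2\,\mathrm{Cap}(e_{1:m}')+\log(1+128m\Delta_0^2)$. Therefore

$$V\le4C_1\mathrm{Cap}(e_{1:m}')+C\big(n+\log(2\Delta_0)+\log(1+V)\big).\tag{10}$$

**Lipschitz classes.** Here $e_i'\in4\mathcal G\times\{0\}$ and $\Delta_0\le r_1$. Lemma 3.7 gives

$$\mathrm{Cap}(e_{1:m}')\le10\delta V+4\sum_k\log_+(Cr_k).\tag{11}$$

**Smooth classes.** Let $\mathcal G=(H^*)^{1/2}\mathbb B_2$ and $s_k=s_k(\mathcal G)$. Convexity and smoothness give $0\le D_t+\langle\nabla L(y)-g_t,\xi\rangle+\frac12\|\xi\|_{H^*}^2$ for all $\xi$. Hence $\nabla L(y)-g_t\in\sqrt{2D_t}\,\mathcal G$. The same argument at $0$ and $x^*$ gives $g_0\in s_1\mathcal G$, so again $\Delta_0\le r_1$.

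Write $\nabla L(x)-g_0=(H^*)^{1/2}b(x)$ with $b(x)$ in the range of $H^*$. By (8),

$$\|b(x_t)-b(y)\|_2\le2\Delta_t\sqrt{\max(p_t,q_t)/n}.\tag{12}$$

For the $i$-th cut, let $b_i=b(x_t)/(q_t\Delta_t+\frac12)$. Put $\eta=\delta^4n$, and let $(o_j)$ be an orthonormal basis of the span of the $b_i$. Express each $e_i'$ through the vectors $(H^*)^{1/2}o_j/\sqrt\eta\in\mathcal G/\sqrt\eta$, with coefficients $\sqrt\eta\langle b_i,o_j\rangle$. For PSD matrices, $\det(I+PP')\le\det(I+P)\det(I+P')$. So Lemma 3.7 gives

$$\mathrm{Cap}(e_{1:m}')\le\delta^2m+2\sum_k\log_+\frac{Cs_k^2}n+\log\det\Big(I+\eta\sum_ib_ib_i^\top\Big).$$

To bound the last term, we follow an auxiliary matrix $R$, initially $\eta I$. To *shrink $b$ to $\varrho$* means that, if $\|b\|_R>\varrho$, we subtract from $R$ the multiple of $Rbb^\top R$ that makes $\|b\|_R=\varrho$. This lowers $\frac12\log\det R$ by $\log_+(\|b\|_R/\varrho)$, which we call the cost.

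We maintain $\|b(y)\|_R\le\delta\Delta_t$ before step $t$. This holds initially because $b(0)=0$. By (12) and $R\preceq\eta I$, it implies $\|b(x_t)\|_R\le\delta\Delta_t\big(1+2\delta\sqrt{\max(p_t,q_t)}\big)$.

- At a cut, shrink $b(x_t)$ to $2\delta q_t\Delta_t$. The cost is at most $2\delta$, and afterwards $\|b_i\|_R\le2\delta$.
- At a move, shrink $b(x_t)$ to $\delta\Delta_t$. The cost is at most $3\delta p_t$.
- After either, shrink $b(y)$ to $\delta\Delta_{t+1}$. The cost is at most $\log_+(1/\rho_t)\le\delta+(\rho_t-1-\log\rho_t)/\delta\le\delta+\delta\beta_t$.

The first inequality in the last item is checked at the extremal point $\rho_t=1-\delta$. By (9), the total cost is at most $30\delta V$. With the final $R$,

$$\log\det\Big(I+\eta\sum_ib_ib_i^\top\Big)\le\sum_i\|b_i\|_R^2-\log\det(R/\eta)\le4\delta^2m+60\delta V .$$

Therefore

$$\mathrm{Cap}(e_{1:m}')\le110\delta V+2\sum_k\log_+(Cs_k^2/n).\tag{13}$$

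**Conclusion.** Let $\Xi=1+\sum_k\log_+(3Cr_k)$, with $C\ge1$ as in (11) and (13). Suppose $n\ge\Xi$. Then $Cr_n\le1$, since otherwise the first $n$ terms of the sum would each exceed 1. So in (13) the terms with $k\ge n$ vanish, and the others are at most $\log_+(Cr_k)$. Also $\log(2\Delta_0)\le\Xi$.

In both cases, (10) now gives $V\le V/2+C'(n+\log(1+V))$ for an absolute constant $C'$. By (9), $T<C_3n$ for an absolute integer $C_3$. Hence the first run with $n\ge\Xi$ succeeds, and all runs up to it use $O(\Xi)$ queries. ∎

## D Proofs for the Lower Bounds and Examples

### D.1 A resisting oracle

For $\mathrm{Lip}(\mathcal G)$ put $\omega=6\epsilon$. For $\mathrm{Sm}(H^*)$ put $\mathcal G=(H^*)^{1/2}\mathbb B_2$ and $\omega=\sqrt{512N\epsilon}$.

**Lemma D.1.** *Suppose $N$ queries suffice for error $\epsilon$ on the class. If the image of $\mathcal X$ under $g_1,\dots,g_k\in\mathcal G$ contains the box $\prod_i[-w_i,w_i]$, then $\sum_i\log_+(w_i/\omega)<N\log9$.*

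*Proof.* Suppose not. Write $u_i=\langle g_i,x\rangle$ and $\theta=1-1/(2N)$. Coordinate $i$ has a state $(c_i,\varrho_i,\gamma_i)$, initially $(0,w_i/3,1)$, and an envelope $U_i(x)=\gamma_i(|u_i-c_i|+\varrho_i)$.

At query $x_t$, choose $i$ maximizing $U_i(x_t)$. Move $c_i$ by $2\varrho_i$ away from the queried value of $u_i$. With the new center, define

$$\phi_t(x)=\theta^{t-1}\gamma_i\big(|u_i-c_i|-\varrho_i\big)_+ .$$

Then divide $\varrho_i$ and $\gamma_i$ by 3.

The piece $\phi_t$ is at most $\theta^{t-1}$ times the old envelope, with equality at $x_t$. Envelopes decrease pointwise. Hence $\phi_{t'}(x_t)\le\theta\phi_t(x_t)$ for $t'>t$. The intervals $[c_i-3\varrho_i,c_i+3\varrho_i]$ are nested, and each piece vanishes on the interval created with it. So $\phi=\max_{t\le N}\phi_t$ vanishes somewhere in $\mathcal X$.

Each update divides one product $\gamma_i\varrho_i$ by 9, and fewer than $N$ updates precede any query. So some product still exceeds $\omega/3$. Since $\theta^{t-1}\ge1/2$, we get $\phi_t(x_t)>\omega/6$.

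For a Lipschitz class, take $L=\phi$. Near $x_t$ it is determined by the first $t$ pieces, so the oracle is consistent. Every query has error above $\epsilon$, a contradiction.

For a smooth class, regard the pieces as Euclidean 1-Lipschitz functions of $\xi=(H^*)^{1/2}x$. With $a=1/(4N)$, take

$$L(x)=\min_{\xi'}\Big\{\tfrac a2\phi(\xi')^2+\tfrac12\|\xi'-(H^*)^{1/2}x\|_2^2\Big\}.$$

This loss lies in $\mathrm{Sm}(H^*)$ and has minimum 0. Let $G$ be the maximum of the first $t$ pieces at $x_t$, and let $\xi'$ be the minimizer when only those pieces are used. It lies within distance $aG$ of $(H^*)^{1/2}x_t$. At $\xi'$, the maximum of the first $t$ pieces is at least $(1-a)G$, and later pieces are at most $(\theta+a)G=(1-a)G$. So later pieces change neither the value nor the gradient at $x_t$. Finally, $L(x_t)\ge\frac a2(1-a)^2G^2>\omega^2/(512N)=\epsilon$, again a contradiction. ∎

### D.2 Proof of Theorem 3.4

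Suppose $N$ queries suffice for error $\epsilon'$, and define $\omega$ using $\epsilon'$. Lemma D.1 applied to cubes gives

$$k\log_+(s_k/\omega)<N\log9\quad\text{for all }k.\tag{14}$$

**Part (a).** Taking $k=N$ gives $s_N<9\omega$, so $r_N\le C\epsilon'$. The statement on polynomial rates follows from $\sum_k\log_+(x/k)\le x$.

**Part (b).** Take $\epsilon'=\epsilon/C'$ with $C'$ large, and $N=N_{\mathcal F}(\epsilon')$. In (1), the terms with $k\ge N$ vanish. The others are at most $2\log_+(s_k/\omega)+\log(N/k)$. It therefore suffices to bound $\sum_{k\le N}\log_+(s_k/\omega)$, and we may discard indices with $s_k=0$.

Let $E$ be the span of vectors witnessing $s_1,\dots,s_N$, so $\dim E\le N^2$. By John's theorem, $E$ carries a Euclidean norm $|\cdot|_a$ and a Euclidean seminorm $|\cdot|_b$ with

$$\{|g|_a\le1\}\subseteq\mathcal G\cap E\subseteq\{|g|_a\le N\},\qquad|g|_b\le h_{\mathcal X}(g)\le N|g|_b .$$

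Choose a basis $(g_i)$ that is orthonormal for $|\cdot|_a$ and orthogonal for $|\cdot|_b$, with $|g_i|_b$ nonincreasing. If $g$ is a combination of the $k$ witnesses of $s_k$ with coefficients $\alpha$, then $h_{\mathcal X}(g)\ge s_k\|\alpha\|_1$ and $|g|_a\le N\|\alpha\|_1$. The Courant–Fischer theorem gives $|g_k|_b\ge s_k/N^2$. Consequently,

$$h_{\mathcal X}\Big(\sum_{k\le N}\alpha_kg_k\Big)\ge\sum_{k\le N}|\alpha_k|\,s_k/N^3 .$$

So Lemma D.1 applies with $w_k=s_k/N^3$. Together with (14), it yields

$$\sum_{k\le N}\log_+\frac{s_k}\omega\le\sum_{k\le N}\log_+\frac{s_k}{N^3\omega}+3\sum_{k\le N}\min\Big\{\log N,\frac Nk\Big\}\le CN\log\log(N+15).\qquad∎$$

### D.3 Proof of Corollary 4.1

**Upper bounds.** Let $g_i=(H^*)^{1/2}b_i$, with $\|b_i\|_2\le1$, witness $s_k$. Some choice of signs gives $\|\sum\pm b_i\|_2\le\sqrt k$. Hence $ks_k\le\sqrt k\,\|\mathcal X\|_{H^*}$, that is, $r_k\le\|\mathcal X\|_{H^*}^2/k^2$.

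By Hadamard's inequality and the AM–GM inequality, the Gram determinant of the $g_i$ is at most $(\operatorname{Tr}H^*/k)^k$. Comparing volumes gives

$$(2s_k)^k\le\|\mathcal X\|_2^k\,(\operatorname{Tr}H^*/k)^{k/2}\operatorname{vol}\mathbb B_2^k .$$

So $r_k\le C\|\mathcal X\|_2^2\operatorname{Tr}H^*/k^3$. Now apply Theorem 3.3. For one-sided Shampoo, use $\|\mathcal X\|_2\le Dd_R$.

**Lower bounds.** By Theorem 3.4(a), it suffices to bound $r_T$ from below. In the diagonal case, spread the trace equally over $T$ coordinates. In the factored case with $T\le d_R$, put it on one row. In both cases $s_T\ge D\sqrt{\Lambda/T}$.

For $T>d_R$, first consider the unit operator-norm ball of $a\times d_R$ matrices. Put $m=ad_R$ and $\mu=\max(a,d_R)$, and let $\mathcal G$ be the Frobenius ball of radius $\sqrt\mu$. Since $I/\mu\in\mathcal S$, the $m$ coordinate functionals scaled by $\sqrt\mu$ have capacity at least $m\log2$. Lemma 3.7 with $\delta=1/2$ gives

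$$\sum_k\log_+\big(2C_2s_k(\mathcal G)\big)\ge m/10 .$$

The sign argument above gives $s_k(\mathcal G)\le\sqrt{m/k}$. So for a small absolute constant $c_0$, the terms with $k<c_0m$ contribute less than $m/10$. Hence $s_{\lceil c_0m\rceil}(\mathcal G)\ge1/(2C_2)$.

Now take $a=\lceil T/(c_0d_R)\rceil$, which is at most $d_L$ when $T\le c_0d$. Then $T/c_0\le m\le2T/c_0$. Let $H^*$ be $\Lambda/m$ times the projection onto the first $a$ rows. Rescaling gives

$$r_T\ge\frac{c\Lambda D^2d_R}{m\mu T}\ge c'\Lambda D^2\min\{T^{-2},\,d_R^2T^{-3}\}.\qquad∎$$
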